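\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\be}{\boldsymbol{\epsilon}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{The Statistical and Computational Price of Unknown Time Order in High-dimensional ANOVA}
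\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ANOVA tests for high-dimensional time series remove autocovariance bias by deleting products of observations that are close in time. This paper determines what can be achieved without the time order. We consider a fixed number of independent, possibly non-stationary series of length $T$ and dimension $d\asymp T^\beta$. Their projections are sub-Gaussian, with physical dependence of order $j^{-1-\alpha}$ at lag $j$, where $\alpha>1$ and $0<\beta\le(2+2\alpha)/(2+\alpha)$. Up to factors $T^{o(1)}$, the smallest detectable squared distance between the means is $d^{1/2}/T$ when the order is known. We prove that it is $d^{(1+\alpha)/(1+2\alpha)}/T$ for tests that are invariant under reordering. Assuming the planted clique conjecture, it is $d^{(2+\alpha)/(2+2\alpha)}/T$ for invariant tests that run in polynomial time. Weak dependence in an unknown order thus creates a statistical--computational gap in a mean testing problem with no sparse signal and no contamination. Both new lower bounds follow from one reduction, which turns a sufficiently powerful invariant test into a detector of a single hidden batch of correlated observations.
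\end{abstract}

\section{Introduction}
Consider $K$ independent time series $\bx_{t,k}=\bmu_k+\be_{t,k}\in\mathbf{R}^d$, where $t=1,\dots,T$, $k=1,\dots,K$ and $\E[\be_{t,k}]=0$. The analysis of variance (ANOVA) problem at separation $\rho$ is to test
\begin{equation}\label{eq.H}
H_0:\Delta=0\quad\text{versus}\quad H_1:\Delta\ge\rho,\qquad\text{where }\Delta=\sum_{k=2}^K|\bmu_k-\bmu_1|_2^2 .
\end{equation}
For independent Gaussian observations the critical separation is $\sqrt d/T$. Temporal dependence adds a bias of order $d/T$ to the usual statistics, and \cite{Zhang25} shows how badly this distorts their size. His remedy, which allows non-stationary noise, is to retain a product $\bx_{s,k}^\top\bx_{t,k}$ only when $|s-t|$ lies in a band away from zero.

That remedy uses something the classical tests ignore. The statistics of \cite{BS96}, \cite{SD08} and \cite{CQ10} do not change when the observations of a group are reordered. We call such tests \emph{order-free}. One may ask whether the band is necessary, or whether a better order-free statistic would do equally well. The same question arises when the order is not recorded, for instance when samples are processed in batches whose labels are lost.

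\begin{example}\label{ex.batch}
Divide one group into unknown batches of size $B\ge2$, and let
$\bx_t=\sqrt\tau\,\bz_{\ell(t)}+\sqrt{1-\tau}\,\mathbf{u}_t$.
Here $\ell(t)$ is the batch of $t$, the vectors $\bz_\ell,\mathbf u_t$ are independent standard normal, and $\tau=B^{-1-\alpha}$. Listed batch by batch, this is a short-range dependent series with mean zero. Yet the average of $\bx_s^\top\bx_t$ over $s\ne t$ has expectation $\tau d(B-1)/(T-1)\asymp dB^{-\alpha}/T$, as if the mean had this squared length.
\end{example}

\begin{remark}\label{rem.heur}
The example suggests two thresholds. A product within a batch has mean $\tau d$ and standard deviation about $\sqrt d$. Individual products should therefore reveal the batches when $B\ll d^{1/(2+2\alpha)}$. A search over all subsets of size $B$ should reveal them when $\tau\sqrt{dB}\gg1$, that is, when $B\ll d^{1/(1+2\alpha)}$. This is only a heuristic, because a test need not locate any batch. It only needs the total bias, and aggregate statistics such as $\sum_{s\neq t}(\bx_s^\top\bx_t)^2$ react to the batches long before individual products do.
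\end{remark}

We prove that these two thresholds give the correct exponents. Table \ref{tab} states the results. They hold for fixed $K$, for $\alpha>1$, and for $d\asymp T^\beta$ with $0<\beta\le(2+2\alpha)/(2+\alpha)$, a range that always includes $d\asymp T$. The noise may be nonlinear and non-stationary. It satisfies a sub-Gaussian version of the short-range dependence condition of \cite{Zhang25}, with decay $j^{-1-\alpha}$ at lag $j$.

\begin{table}[htbp]
\centering
\caption{Critical separation in \eqref{eq.H}, up to factors $T^{o(1)}$. The lower bound in the last row assumes the planted clique conjecture. All other bounds are unconditional.}\label{tab}
\begin{tabular}{lll}
\hline\hline
Tests & Critical separation & When $d\asymp T$\\
\hline
All & $\rho_1=d^{1/2}/T$ & $T^{-1/2}$\\
Order-free & $\rho_2=d^{(1+\alpha)/(1+2\alpha)}/T$ & $T^{-\alpha/(1+2\alpha)}$\\
Order-free, polynomial time & $\rho_3=d^{(2+\alpha)/(2+2\alpha)}/T$ & $T^{-\alpha/(2+2\alpha)}$\\
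\hline\hline
\end{tabular}
\end{table}

The first row is the familiar rate and serves as a benchmark. The other two rows are the contribution. Both $\rho_2$ and $\rho_3$ are polynomially smaller than $d/T$, so most of the bias can be removed without the order. However, no order-free test recovers the rate for independent data, and efficient ones lose a further power of $d$.

Section \ref{sec.lit} reviews earlier work, and Section \ref{sec.method} constructs the tests. Section \ref{sec.quad} studies the quadratic forms on which they rest. Section \ref{sec.theory} states the main theorems, and Section \ref{sec.concl} concludes. The proofs are in the appendices.

\textbf{Notation:} We write $[T]=\{1,\dots,T\}$, $|\cdot|_2$ for the Euclidean norm, $|\cdot|_F$ for the Frobenius norm, and $\|X\|_M=(\E|X|^M)^{1/M}$. Constants $c,C>0$ do not depend on $T$. All $O_p(\cdot)$ bounds are uniform over the means and the noise class. A quantity is \emph{negligible} if it is $O(T^{-a})$ for every $a$. We write $[x]_\Lambda=\max(-\Lambda,\min(x,\Lambda))$ for clipping at level $\Lambda$.

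\section{Related literature}\label{sec.lit}
\textbf{Mean tests for dependent data.} \cite{WS20} and \cite{ZCQ25} delete nearby products from the statistic of \cite{CQ10} for stationary series. \cite{Zhang25} treats non-stationary series with $d\asymp T$. He obtains an asymptotically exact level under finitely many moments, and proves consistency when $\Delta\to\infty$. All these procedures need the time order. We make stronger tail assumptions and use conservative critical values, since our aim is the critical separation.

Inference without a dependence ordering was developed in fixed dimension by \cite{Song16} and \cite{Leung22}, using resampled statistics. \cite{KS23} prove impossibility results under cluster dependence with large clusters. The loss studied here is a power of $d$, and it is invisible in fixed dimension.

\textbf{Statistical--computational gaps.} Detecting one hidden batch is a sparse principal component problem in which time points play the role of variables. Reductions from planted clique to such problems are due to \cite{BR13} and \cite{BB19}; see also \cite{MW15} and \cite{BH25}. Our Lemma \ref{lem.pc} is a variant of these reductions. Low-degree evidence of hardness for latent orderings appears in \cite{MWZ23} and \cite{EGV25}. \cite{CHLLN23} find a gap in mean testing under adversarial contamination.

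Our problem has polynomially many hidden batches under each hypothesis. Hardness of detecting one batch with constant advantage is therefore not enough, and very small advantages must be controlled. Small advantages for planted clique were studied by \cite{HS24} and \cite{NR25}. From the latter we take the idea of removing the low-degree part of a distinguisher, damping the rest with a noise operator, and amplifying what remains. We combine it with moment matching \citep{LNS99}, reverse hypercontractivity \citep{Borell82}, and a replacement argument that exchanges batches for a mean.

\section{Setting and Methodology}\label{sec.method}
\subsection{Order-free tests}
Tests may be randomized, and we identify a test with its rejection probability $\phi\in[0,1]$.

\begin{definition}
A test is \emph{order-free} if $\phi$ is unchanged when the observations within any group are permuted. A sequence of tests \emph{attains} the separation $\rho=\rho(T)$ if
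\[
\sup_{\Delta=0}\E[\phi]+\sup_{\Delta\ge\rho}\E[1-\phi]\to0 .
\]
The suprema range over the means and over all noise laws allowed by Assumption 1 of Section \ref{sec.theory}.
\end{definition}

Any test becomes order-free if each group is first shuffled at random. Restricting to order-free tests is therefore equivalent to observing each series in an arbitrary unknown order.

\subsection{Constructing the test statistics}
The bias of $|\bar\bx_k-\bar\bx_1|_2^2$ comes from $|\bar\be_k|_2^2+|\bar\be_1|_2^2$, where a bar denotes a time average. We estimate these terms one group at a time. Drop the index $k$ and put
\[
G_{st}=(\bx_s-\bar\bx)^\top(\bx_t-\bar\bx).
\]
For nearly independent observations, $G_{st}$ fluctuates around $-|\bar\be|_2^2$. The first estimator limits the influence of the other pairs by clipping:
\begin{equation}\label{eq.clip}
\widehat v^{\,\rm clip}=-\frac1{T^2}\sum_{s,t\in[T]}[G_{st}]_\Lambda,\qquad \Lambda=\sqrt d\log^2T .
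\end{equation}
It takes $O(T^2d)$ operations and does not involve $\alpha$.

The second estimator searches for an ordering. Given an integer $B\le T$, a \emph{block ordering} is an ordered partition $P=(P_1,\dots,P_{\lceil T/B\rceil})$ of $[T]$ into blocks of size at most $B$. Define its near and far pairs by
\[
\cN(P)=\bigcup_{|i-j|\le1}P_i\times P_j,\qquad \cF(P)=[T]^2\setminus\cN(P).
\]
The \emph{defect} of $P$ measures how much dependence another ordering can find among the far pairs of $P$:
\[
\mathcal E(P)=\max_{P'}\Big|\sum_{(s,t)\in\cF(P)\cap\cN(P')}G_{st}\Big| .
\]
Take $B=\lceil d^{1/(1+2\alpha)}\rceil$, let $\widehat P$ minimize $\mathcal E$, and set
\begin{equation}\label{eq.search}
\widehat v^{\,\rm search}=-\frac1{T^2}\sum_{(s,t)\in\cF(\widehat P)}G_{st},
\end{equation}
averaging over the minimizers in case of ties. This selection is in the spirit of \cite{Yatracos85}. It need not recover the true order.

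\begin{algorithm}
\caption{Order-free ANOVA}\label{alg}
\begin{algorithmic}[1]
\Require The data, the exponent $\alpha$, and a choice of version (search or clip).
\State For each group compute $\widehat v_k$ by \eqref{eq.search} (search) or \eqref{eq.clip} (clip).
\State Compute $\widehat R=\sum_{k=2}^K\big(|\bar\bx_k-\bar\bx_1|_2^2-\widehat v_k-\widehat v_1\big)$.
\State Reject $H_0$ if $\widehat R>\rho_2\log^3T$ (search) or $\widehat R>\rho_3\log^3T$ (clip).
\end{algorithmic}
\end{algorithm}

\section{Analysis of quadratic forms over far pairs}\label{sec.quad}
\subsection{Sub-Gaussian short-range dependence}
Let $\be_t=g_t(\dots,e_{t-1},e_t)\in\mathbf R^d$, where the $e_t$ are independent random elements and $g_t$ may vary with $t$ and $T$. Following \cite{Wu05}, let $\be_t(j)$ be the result of replacing $e_{t-j}$ by an independent copy.

\begin{definition}\label{def.class}
The process belongs to $\mathcal S(\alpha,\sigma)$ if $\E[\be_t]=0$ and, for all $t$, all unit vectors $\ba$, all $j\ge0$ and all $M\ge2$,
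\[
\|\ba^\top\be_t\|_M\le\sigma\sqrt M,\qquad \|\ba^\top(\be_t-\be_t(j))\|_M\le\sigma\sqrt M\,(1+j)^{-1-\alpha}.
\]
\end{definition}

Such a process is $(M,\alpha)$-short-range dependent in the sense of \cite{Zhang25} for every $M$. Our lower bounds therefore apply to his larger classes too. For a suitable $\sigma$, the definition covers time-varying linear processes with independent sub-Gaussian innovations and coefficient matrices of operator norm $O((1+j)^{-1-\alpha})$.

\subsection{Bounds for the quadratic forms}
Let $P^*$ be the block ordering of $[T]$ into consecutive intervals of length $B$, the last possibly shorter. Write $\cF^*=\cF(P^*)$. Every pair in $\cF^*$ has $|s-t|>B$.

\begin{theorem}\label{thm.quad}
Suppose that $(\be_t)\in\mathcal S(\alpha,\sigma)$ with $\alpha>1$, and that $1\le B\le\min(d,T)$. Then
\begin{align}
\sum_{(s,t)\in\cF^*}\be_s^\top\be_t&=O_p\big(T(\sqrt d+dB^{-\alpha})\big),\label{eq.q1}\\
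\max_{(s,t)\in\cF^*}|\be_s^\top\be_t|&=O_p\big((\sqrt d+dB^{-1-\alpha})\log T\big),\label{eq.q2}\\
\max_{|I|,|J|\le B}\Big|\sum_{(s,t)\in\cF^*\cap(I\times J)}\be_s^\top\be_t\Big|&=O_p\big(B(\sqrt{dB}+dB^{-\alpha})\log^{3/2}T\big),\label{eq.q3}
\end{align}
where $I$ and $J$ range over subsets of $[T]$.
\end{theorem}

\begin{theorem}\label{thm.v}
Suppose that $(\be_t)\in\mathcal S(\alpha,\sigma)$ with $\alpha>1$, and that $d\asymp T^\beta$ with $0<\beta\le(2+2\alpha)/(2+\alpha)$. Then
\[
\widehat v^{\,\rm search}-|\bar\be|_2^2=O_p(\rho_2\log^2T),\qquad \widehat v^{\,\rm clip}-|\bar\be|_2^2=O_p(\rho_3\log^2T).
\]
\end{theorem}

\section{Asymptotic theory for the testing problem}\label{sec.theory}
\textbf{Assumptions:} 1. The numbers $K\ge2$, $\alpha>1$ and $\sigma>0$ are fixed. The $K$ noise processes are independent, and each belongs to $\mathcal S(\alpha,\sigma)$.

2. $d\asymp T^\beta$ with $0<\beta\le(2+2\alpha)/(2+\alpha)$.

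The upper limit on $\beta$ says that $\rho_3=O(1)$. For $\alpha>1$ it implies
\begin{equation}\label{eq.beta}
\beta<\frac{1+2\alpha}{1+\alpha}<2\qquad\text{and}\qquad\beta<\alpha+\frac12 .
\end{equation}

\begin{theorem}\label{thm.upper}
Under Assumptions 1 and 2:
\begin{enumerate}
\item[(i)] a test that uses the time order attains $\rho_1\log^4T$;
\item[(ii)] the search version of Algorithm \ref{alg} is order-free and attains $\rho_2\log^4T$;
\item[(iii)] the clip version is order-free, runs in polynomial time, and attains $\rho_3\log^4T$.
\end{enumerate}
\end{theorem}

The computational lower bound rests on the following standard hypothesis.

\medskip
\noindent\textbf{Planted clique conjecture.} \emph{Let $c>0$ and $\kappa_n\le n^{1/2-c}$. No randomized polynomial-time algorithm distinguishes the random graph $G(n,1/2)$ from the same graph with a clique planted on $\kappa_n$ uniformly chosen vertices, with both error probabilities tending to zero.}
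\medskip

As is customary in reductions to Gaussian problems, algorithms are taken to compute with real numbers and to sample uniform and normal variables exactly. This convention applies to the conjecture and to the tests. In computational statements, $d$ is computable from $T$ in polynomial time.

\begin{theorem}\label{thm.lower}
Under Assumptions 1 and 2, for every $\varepsilon>0$:
\begin{enumerate}
\item[(i)] no test attains $\rho_1T^{-\varepsilon}$;
\item[(ii)] no order-free test attains $\rho_2T^{-\varepsilon}$;
\item[(iii)] if the planted clique conjecture holds, no order-free polynomial-time test attains $\rho_3T^{-\varepsilon}$.
\end{enumerate}
\end{theorem}

Parts (ii) and (iii) come from the same reduction. Let $Q$ be the law of a $T\times d$ matrix with independent standard normal entries. For $S\subset[T]$, let $\mathbf J_S$ be the $T\times T$ matrix whose $(s,t)$ entry is one if $s\neq t$ both lie in $S$, and zero otherwise. Let $Q_{S,\tau}$ be the law of a $T\times d$ matrix with independent $N(0,\mathbf I+\tau\mathbf J_S)$ columns. Its rows in $S$ form one batch as in Example \ref{ex.batch}.

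\begin{theorem}\label{thm.transfer}
Suppose that Assumptions 1 and 2 hold. Fix rational numbers $b$ and $\delta$ with $1/(2+2\alpha)<b<1/(2\beta)$ and $0<\delta<\alpha b\beta$. Put
\[
N=\lceil Td^{-b}\rceil,\qquad B=T/N,\qquad\kappa=\lceil B\rceil,\qquad\tau_*=4T^\delta B^{-1-\alpha}.
\]
Suppose that an order-free test $\phi$ attains a separation $\rho=o(dB^{-\alpha}/T)$. Then there is a test of $Q$ against $Q_{S,\tau_*}$ whose error probabilities tend to zero uniformly over $|S|=\kappa$. It uses polynomially many operations and calls to $\phi$.
\end{theorem}

\begin{remark}
The proof puts batches under both hypotheses. Their correlations are random, with equal moments of orders $2,\dots,L$ and unequal first moments, and a mean makes up the difference. This neutralizes aggregate statistics of the kind mentioned in Remark \ref{rem.heur}. A test that still succeeds must respond to one batch through its Hermite components of high degree. We isolate that response and amplify it.
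\end{remark}

\section{Conclusion}\label{sec.concl}
Under Assumptions 1 and 2, the time order improves the critical separation by the factor $d^{1/(2+4\alpha)}$, up to $T^{o(1)}$. For polynomial-time tests the factor is $d^{1/(2+2\alpha)}$, provided that the planted clique conjecture holds. The band in the statistic of \cite{Zhang25} thus uses information that no symmetric function of the observations can replace. We have not determined the exact subpolynomial factors, the exponents for larger dimensions, or the exponents under finitely many moments.

\appendix
\numberwithin{equation}{section}

\section{Proofs of the theorems in Section \ref{sec.quad}}
We use the martingale decomposition of \cite{Zhang25}. Put $\bg_{t,j}=\E[\be_t\mid e_{t-j},\dots,e_t]$, with $\bg_{t,-1}=0$ and $\bg_{t,\infty}=\be_t$. Let $\bD_{t,j}=\bg_{t,j}-\bg_{t,j-1}$ and $\bet_t=\be_t-\bg_{t,B}=\sum_{j>B}\bD_{t,j}$. Since $\bD_{t,j}=\E[\be_t-\be_t(j)\mid e_{t-j},\dots,e_t]$, every unit vector $\ba$ satisfies
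\begin{equation}\label{eq.D}
\|\ba^\top\bD_{t,j}\|_M\le\sigma\sqrt M(1+j)^{-1-\alpha}.
\end{equation}
We often use Minkowski's inequality in the form $\|\,|\boldsymbol\xi|_2\|_M\le\sqrt d\,\sup_{|\ba|_2=1}\|\ba^\top\boldsymbol\xi\|_M$.

\begin{lemma}\label{lem.basic}
For $M\ge2$, $J\subset[T]$ and unit vectors $\ba$:
\begin{enumerate}
\item[(a)] $\|\ba^\top\sum_{t\in J}\bg_{t,j}\|_M\le C\sqrt{M|J|}$ for $0\le j\le\infty$.
\item[(b)] $\E|\sum_{t\in J}\bet_t|_2^2\le Cd|J|B^{-2\alpha}$ and $\|\,|\bet_t|_2\|_M\le CM\sqrt d\,B^{-1/2-\alpha}$.
\item[(c)] $\|\be_s^\top\be_t\|_M\le CM\{\sqrt d+d(1+|s-t|)^{-1-\alpha}\}$ and $\|\be_s^\top\bar\be\|_M\le CM(\sqrt{d/T}+d/T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $i\ge0$, let $\boldsymbol\zeta_{t,i}$ be the sum of the $\bD_{t,l}$ with $l\le j$ and $2^i\le l+1<2^{i+1}$. By \eqref{eq.D}, $\ba^\top\boldsymbol\zeta_{t,i}$ is centered with sub-Gaussian norm at most $C2^{-i\alpha}$. These variables are independent along each residue class of $t$ modulo $2^{i+1}$. Summing within classes and applying Cauchy--Schwarz across them shows that $\sum_{t\in J}\ba^\top\boldsymbol\zeta_{t,i}$ has sub-Gaussian norm at most $C2^{i(1/2-\alpha)}\sqrt{|J|}$. Sum over $i$.

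(b) For fixed $j$, the $\bD_{t,j}$ are orthogonal in $t$, because $\E[\bD_{s,j}\mid e_u,\ u>s-j]=0$. Summing the resulting $L^2$ bounds over $j>B$ gives the first claim. For fixed $t$, they are martingale differences in $j$. The second claim follows from the inequality $\|\sum_jY_j\|_M^2\le(M-1)\sum_j\|Y_j\|_M^2$ for martingale differences \citep{Rio09}.

(c) Let $\mathbf y=\sum_{t\in J}\be_t$ and $\omega=\sup_{u\le s}\sum_{t\in J,\,t\ge u}(1+t-u)^{-1-\alpha}$. Obtain $\mathbf y_j$ from $\mathbf y$ by replacing $e_{s-j},\dots,e_s$ with independent copies. Then $\mathbf y_j$ is independent of $\bD_{s,j}$, so (a) and \eqref{eq.D} give
\[
\|\bD_{s,j}^\top\mathbf y_j\|_M\le CM\sqrt{d|J|}\,(1+j)^{-1-\alpha}.
\]
Replacing one innovation at a time gives $\|\,|\mathbf y-\mathbf y_j|_2\|_{2M}\le C\sqrt{Md}\,(1+j)\omega$. Hence
\[
\|\bD_{s,j}^\top(\mathbf y-\mathbf y_j)\|_M\le CMd\,\omega(1+j)^{-\alpha}.
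\]
As $\alpha>1$, summation over $j$ yields $\|\be_s^\top\mathbf y\|_M\le CM(\sqrt{d|J|}+d\omega)$. Take $J=\{t\}$ with $t\ge s$, and then $J=[T]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.quad}]
The maximum of at most $T^2$ absolute values has expectation at most $C$ times their largest $M$-norm, for $M=\max(2,\log T)$. Thus Lemma \ref{lem.basic}(c) gives \eqref{eq.q2}, and Lemma \ref{lem.basic}(b) gives
\begin{equation}\label{eq.maxeta}
\max_t|\bet_t|_2=O_p(\sqrt d\,B^{-1/2-\alpha}\log T).
\end{equation}
Write $\bg_t=\bg_{t,B}$. The vectors $(\bg_t)_{t\in P_i^*}$ are jointly independent of the innovations up to the end of block $i-2$.

\textbf{1. Proof of \eqref{eq.q1}.} Let $\mathbf y_i=\sum_{t\in P_i^*}\bg_t$. Then
\[
\sum_{\cF^*}\bg_s^\top\bg_t=2\sum_i\mathbf y_i^\top\sum_{l\le i-2}\mathbf y_l .
\]
For each parity of $i$, the summands are martingale differences. By Lemma \ref{lem.basic}(a) each has second moment at most $CBTd$, so the sum is $O_p(T\sqrt d)$.

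The remainder is $\sum_{\cF^*}\bet_s^\top(\be_t+\bg_t)$. Write it as the sum over $[T]^2$ minus the sums over the at most $6T/B$ rectangles of $\cN(P^*)$. By Cauchy--Schwarz and Lemma \ref{lem.basic}(a,b), the sum over a rectangle $I\times J$ has $L^1$ norm at most $Cd\sqrt{|I||J|}B^{-\alpha}$. The remainder is therefore $O_p(TdB^{-\alpha})$.

\textbf{2. Proof of \eqref{eq.q3}.} Apply Lemma \ref{lem.basic}(a) with a union bound over a $1/2$-net of the sphere, of size at most $5^d$, and over the at most $(T+1)^B$ sets $I$. Since $B\le d$, with probability tending to one
\begin{equation}\label{eq.Kstar}
\max_{|I|\le B}\Big|\sum_{s\in I}\be_s\Big|_2\le\Lambda_0:=C\sqrt{Bd\log T}.
\end{equation}
By symmetry it suffices to treat pairs with $s<t$. Their sum is $\sum_i\sum_{t\in J\cap P_i^*}\be_t^\top\mathbf w_i$, where $\mathbf w_i$ is the sum of $\be_s$ over those $s\in I$ that lie in blocks $1,\dots,i-2$. On the event \eqref{eq.Kstar} we may replace $\mathbf w_i$ by $\mathbf w_i1\{|\mathbf w_i|_2\le\Lambda_0\}$.

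Split $\be_t=\bg_t+\bet_t$. The terms with $\bet_t$ contribute at most $B\Lambda_0\max_t|\bet_t|_2$. By \eqref{eq.maxeta} this is $O_p(dB^{1-\alpha}\log^{3/2}T)$. For each parity of $i$, the terms with $\bg_t$ form a martingale whose increments are conditionally sub-Gaussian with variance proxies $C\Lambda_0^2|J\cap P_i^*|$. Their sum is sub-Gaussian with variance proxy $C\Lambda_0^2B$. A union bound over $(I,J)$ bounds the maximum by $O_p(\Lambda_0B\sqrt{\log T})=O_p(B\sqrt{dB}\log T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.v}]
Let $B\le\lceil d^{1/(1+2\alpha)}\rceil$. By \eqref{eq.beta}, $dB=O(T^2)$, and $B\le\min(d,T)$ for large $T$. Put $r_{st}=G_{st}-\be_s^\top\be_t$. Lemma \ref{lem.basic}(c) gives
\[
r_*:=\max_{s,t}|r_{st}|\le3\max_s|\be_s^\top\bar\be|=O_p(\sqrt{d/B}\,\log T).
\]
We have $\sum_{s,t}r_{st}=-T^2|\bar\be|_2^2$, and $|\cN(P)|\le3TB$ for every $P$. By \eqref{eq.q1}, the quantity $v^*=-T^{-2}\sum_{\cF^*}G_{st}$ satisfies
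\begin{equation}\label{eq.vstar}
\big|v^*-|\bar\be|_2^2\big|\le\frac1{T^2}\Big|\sum_{\cF^*}\be_s^\top\be_t\Big|+\frac{3Br_*}T=O_p\Big(\frac{\sqrt{dB}\log T+dB^{-\alpha}}T\Big).
\end{equation}

For the search estimator, $B=\lceil d^{1/(1+2\alpha)}\rceil$ and $\sqrt{dB}\asymp dB^{-\alpha}\asymp T\rho_2$. For any minimizer $\widehat P$,
\begin{align*}
\Big|\sum_{\cF(\widehat P)}G_{st}-\sum_{\cF^*}G_{st}\Big|
&=\Big|\sum_{\cF(\widehat P)\cap\cN(P^*)}G_{st}-\sum_{\cF^*\cap\cN(\widehat P)}G_{st}\Big|\\
&\le\mathcal E(\widehat P)+\mathcal E(P^*)\le2\mathcal E(P^*).
\end{align*}
Each $\cN(P')$ is a disjoint union of at most $6T/B$ rectangles with sides at most $B$. So \eqref{eq.q3} and the bound on $r_*$ give $\mathcal E(P^*)=O_p(T^2\rho_2\log^{3/2}T)$. Together with \eqref{eq.vstar}, this proves the first claim.

For the clipped estimator, take $B=\lceil d^{1/(2+2\alpha)}\rceil$, so that $B\sqrt d\asymp dB^{-\alpha}\asymp T\rho_3$. By \eqref{eq.q2}, $\max_{\cF^*}|G_{st}|=O_p(\sqrt d\log T)$. With probability tending to one, no far pair is clipped. In that case $|\widehat v^{\,\rm clip}-v^*|\le3B\Lambda/T=O(\rho_3\log^2T)$, and \eqref{eq.vstar} finishes the proof.
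\end{proof}

\section{Proofs of the theorems in Section \ref{sec.theory}}
\begin{proof}[Proof of Theorem \ref{thm.upper}]
By Lemma \ref{lem.basic}(a) and the independence of the groups,
\[
\sum_{k=2}^K\big(|\bar\bx_k-\bar\bx_1|_2^2-|\bar\be_k|_2^2-|\bar\be_1|_2^2\big)=\Delta+O_p\big(\sqrt{\Delta/T}+\sqrt d/T\big).
\]
Theorem \ref{thm.v} then gives
\begin{equation}\label{eq.R}
\widehat R=\Delta+O_p\big(\sqrt{\Delta/T}+\rho_i\log^2T\big),
\end{equation}
with $i=2$ for the search version and $i=3$ for the clip version. Since $\rho_i\ge1/T$, the threshold $\rho_i\log^3T$ separates $\Delta=0$ from $\Delta\ge\rho_i\log^4T$. Both estimators are symmetric functions of the observations. This proves (ii) and (iii).

For (i), let $B=\lfloor T/3\rfloor$. Let $\bar\bx_k'$ and $\bar\bx_k''$ be the averages of the first and last $B$ observations, and use $\widehat R=\sum_{k\ge2}(\bar\bx_k'-\bar\bx_1')^\top(\bar\bx_k''-\bar\bx_1'')$. In the last $B$ observations, split $\be_t=\bg_{t,B}+\bet_t$. The first part is independent of the first $B$ observations. Lemma \ref{lem.basic}(a,b) gives $\widehat R=\Delta+O_p(\sqrt{\Delta/T}+\sqrt d/T+dT^{-1-\alpha})$. As $d=O(T^2)$ and $\alpha>1$, \eqref{eq.R} holds with $i=1$.
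\end{proof}

Multiplying the data by a constant rescales $\sigma$ and $\sqrt\Delta$ by that constant. In the remaining proofs we may therefore take $\sigma$ to be a sufficiently large constant.

We need the reverse hypercontractive inequality of \cite{Borell82} in its two-set form; see also \cite{MORSS06}. Let $(Y_i,Y_i')$ be finitely many independent pairs of jointly normal variables, each with correlation in $[0,2/3]$. Then, for all Borel sets $\mathcal A$ and $\mathcal A'$,
\begin{equation}\label{eq.rev}
\Prob(Y\in\mathcal A',\,Y'\in\mathcal A)\ge\Prob(Y\in\mathcal A')^3\,\Prob(Y'\in\mathcal A)^3 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm.transfer}]
We fill groups $2,\dots,K$ with independent standard normal vectors and regard $\phi$ as a test on the $T\times d$ matrix of group $1$. Put
\[
\tau=B^{-1-\alpha},\qquad a=T^{-\delta},\qquad q=\frac1{4N},\qquad L=\lceil17/\delta\rceil .
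\]
Thus $\tau_*=4\tau/a$, and $\kappa\tau_*\to0$ because $\delta<\alpha b\beta$. Let $w_0,\dots,w_L$ solve the Vandermonde system
\begin{equation}\label{eq.w}
\sum_{i=0}^Lw_i(i/L)^j=1\{j=1\},\qquad j=0,\dots,L.
\end{equation}
The positive and negative parts of $w$ have the same total mass $W$, a constant with $W\ge1$. Let $\pi_0$ and $\pi_1$ put masses $w_i^+/W$ and $w_i^-/W$, respectively, at the points $\tau i/L$. Finally put
\[
h=\frac{q^2\tau}W,\qquad\theta=Nhd=\frac{dB^{-\alpha}}{16WT}.
\]
Assumption 2 and $b>1/(2+2\alpha)$ give $\theta=O(T^{-c})$ for some $c>0$.

\textbf{1. Two mixtures.} We draw $N$ independent \emph{slots} $(\tau_\ell,\bmm_\ell)\in[0,\tau]\times\mathbf R^d$, each of one of two types.
\begin{itemize}
\item Type 0 equals $(\tau',0)$ with $\tau'\sim\pi_0$, or $(0,0)$, with probability $1/2$ each.
\item Type 1 equals $(\tau',0)$ with $\tau'\sim\pi_1$, or $(0,\sqrt h\,\mathbf r)$, with probability $1/2$ each. Here $\mathbf r$ is uniform on $\{-1,1\}^d$.
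\end{itemize}
Let $\bmm=\sum_\ell\bmm_\ell$, and draw independent $\bz_\ell\sim N(0,\mathbf I_d)$. Write $p$ for the $N(0,\mathbf I_d)$ density and $p_{\bz,\tau'}$ for the $N(\sqrt{\tau'}\bz,(1-\tau')\mathbf I_d)$ density. Given all these variables, draw $T$ independent rows from the density
\begin{equation}\label{eq.f}
f(\bx)=p(\bx)\Big(\frac34+[\bmm^\top\bx]_{1/4}\Big)+q\sum_{\ell=1}^Np_{\bz_\ell,\tau_\ell}(\bx).
\end{equation}
This integrates to one because clipping is odd, and it satisfies $f\ge p/2$. Write $\E_0$ and $\E_1$ for expectation when all slots have type 0 and type 1, respectively. Whatever the types, Hoeffding's inequality gives
\begin{equation}\label{eq.m}
|\bmm|_2^2\le\theta\log^2T\quad\text{except with negligible probability.}
\end{equation}

We claim that
\begin{equation}\label{eq.sep}
\E_1[\phi]-\E_0[\phi]\to1 .
\end{equation}
To see this, generate the same data in another way. Give each index $t$ an independent uniform label $\ell(t)\in[N]$, and condition on the labels and the slots, but not on the $\bz_\ell$. Let
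\[
\bx_t=\iota_t\boldsymbol\xi_t+(1-\iota_t)\mathbf u_t .
\]
Here the $\iota_t$ are Bernoulli$(1/4)$ and the $\mathbf u_t$ have density $p(\bx)(1+\frac43[\bmm^\top\bx]_{1/4})$, all independent. Independently of these, the $\boldsymbol\xi_t$ are jointly normal, each with law $N(0,\mathbf I_d)$. Their cross-covariance is $\tau_\ell\mathbf I_d$ within label $\ell$ and zero across labels. Gaussian integration by parts shows that all rows have the same mean
\[
\bmu_1=\int\bx\,[\bmm^\top\bx]_{1/4}\,p(\bx)\,d\bx=\bmm\int_{|\bmm^\top\bx|<1/4}p(\bx)\,d\bx .
\]

With probability tending to one, every label occurs at most $2B$ times. Sort the rows by label, which does not affect $\phi$. Write $\boldsymbol\xi_t=\sum_{s\le t}C_{ts}\mathbf y_s$, where $\mathbf C$ is the Cholesky factor of the correlation matrix and the $\mathbf y_s$ are independent standard normal. Formula \eqref{eq.chol} below gives $|C_{ts}|\le2\tau$ for $s<t$, and $C_{ts}=0$ when $t-s\ge2B$. Take $e_t=(\mathbf y_t,\iota_t,\mathbf u_t)$. For $j\ge1$, replacing $e_{t-j}$ changes $\bx_t$ by $\iota_tC_{t,t-j}$ times a $N(0,2\mathbf I_d)$ vector. Also, $\bx_t$ has density at most $2p$. Since $\tau=B^{-1-\alpha}$, the process $\bx_t-\bmu_1$ lies in $\mathcal S(\alpha,\sigma)$ for a constant $\sigma$ depending only on $\alpha$.

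If all slots have type 0, then $\bmu_1=0$. If all have type 1, Chebyshev's inequality gives $|\bmm|_2^2\ge\theta/4$ with probability tending to one. With \eqref{eq.m}, this gives $\Delta\ge\theta/8\ge\rho$ for large $T$. Since $\phi$ attains $\rho$, \eqref{eq.sep} follows.

\textbf{2. Replacing one slot at a time.} Let $\psi(\bX)$ be the rejection probability of the following procedure on a $T\times d$ matrix $\bX$.
\begin{enumerate}
\item[(a)] Multiply $\bX$ by a random sign, and choose $\ell\in[N]$ uniformly.
\item[(b)] Draw the slots before $\ell$ with type 1 and those after $\ell$ with type 0. Set slot $\ell$ to $(0,0)$, and form $f$ as in \eqref{eq.f}.
\item[(c)] Independently with probability $1/2$, replace each row by a draw from the density $2f-p$. Then run $\phi$.
\end{enumerate}
The function $\psi$ is even and invariant under row permutations. The procedure takes polynomial time apart from one call to $\phi$. Indeed, $2f-p$ is a mixture of normal densities and of $p(\bx)(1+4[\bmm^\top\bx]_{1/4})$. To sample the latter, draw $\bx\sim p$, keep it with probability $(1+4[\bmm^\top\bx]_{1/4})/2$, and otherwise negate it.

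For any integrable $\chi$ with $\int\chi=0$, the replacement in (c) maps the signed product density $(p+2\chi)^{\otimes T}$ to $(f+\chi)^{\otimes T}$. We apply this to the two nonzero kinds of slot. The averaged inputs below are symmetric, so the sign in (a) has no effect on them.

Filling slot $\ell$ with $(\tau',0)$ adds $\chi=q(p_{\bz_\ell,\tau'}-p)$ to $f$. After averaging over $\bz_\ell$, the input law is the mixture of $Q_{S,\tau'}$ over a random set $S$ that contains each index independently with probability $2q$. Let $H(\tau')$ be the expectation of $\psi$ under this mixture.

Filling slot $\ell$ with $(0,\sqrt h\,\mathbf r)$ adds $\chi(\bx)=p(\bx)\sqrt h\,\mathbf r^\top\bx$ to $f$, up to the effect of clipping. When the other slots satisfy \eqref{eq.m}, that effect is negligible in $L^1$, because $\theta=O(T^{-c})$ and $hd\le\theta$. It remains negligible for the $T$-fold products. The exceptional event contributes negligibly as well: since $f\ge p/2$, the $L^1$ norm of $f+\chi$ always exceeds one by a negligible amount. The averaged input has the following density with respect to $Q$:
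\[
\Pi(\bX)=\E_{\mathbf r}\prod_{t=1}^T\big(1+2\sqrt h\,\mathbf r^\top\bx_t\big).
\]
Telescoping over $\ell$ now gives
\begin{equation}\label{eq.tele}
\E_1[\phi]-\E_0[\phi]=\frac N2\Big\{\E_Q[\psi(\Pi-1)]-\frac1W\sum_{i=0}^Lw_iH(\tau i/L)\Big\}+o(1).
\end{equation}

Expand $\Pi$ over subsets of the rows. Subsets of odd size contribute zero, and pairs contribute $4h\sum_{s<t}\bx_s^\top\bx_t$. The terms for different subsets are orthogonal under $Q$. With $\mathbf r'$ an independent copy of $\mathbf r$, the subsets of size at least four have total squared norm at most
\[
\sum_{j\ge4}\binom Tj\E|4h\,\mathbf r^\top\mathbf r'|^j\le\sum_{j\ge4}\frac{(4Th\sqrt{dj})^j}{j!}\le C(T^2h^2d)^2 .
\]
The last step uses $T^2h^2d\to0$. In fact $NT^2h^2d\le dB^{1-2\alpha}/T\le dB^{-\alpha}/T\to0$, so these subsets contribute $o(1)$ to \eqref{eq.tele}. Put $\Gamma=\sum_{s<t}\E_Q[\psi\,\bx_s^\top\bx_t]$, and recall that $4h=(2q)^2\tau/W$. By \eqref{eq.sep} and \eqref{eq.tele}, for large $T$,
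\begin{equation}\label{eq.resp}
\Big|\sum_{i=0}^Lw_iH(\tau i/L)-(2q)^2\tau\Gamma\Big|\ge\frac WN\ge\frac1T .
\end{equation}

\textbf{3. Isolating the high-degree part.} Let $\psi=\sum_{j\ge0}\psi_{2j}$ be the Hermite decomposition under $Q$, where $\psi_{2j}$ has degree $2j$. With $\bZ\sim Q$ and $u\in[0,1]$, put
\[
(U_u\psi)(\bX)=\E_{\bZ}\,\psi(\sqrt u\,\bX+\sqrt{1-u}\,\bZ),\qquad\text{so that}\quad U_u\psi=\sum_ju^j\psi_{2j}.
\]
Define the permutation invariant function
\[
g=\sum_{i=0}^Lw_iU_{ai/L}\psi-a\psi_2 .
\]
By \eqref{eq.w}, all components of $g$ of degree at most $2L$ vanish. Hence
\begin{equation}\label{eq.gQ}
\E_Q[g^2]\le4W^2a^{2L+2}\le4W^2T^{-34}.
\end{equation}

Next, $\psi_2(\bX)=\E_{\bZ}[\psi(\bZ)\mathcal K(\bX,\bZ)]$, where $\mathcal K(\bX,\bZ)=\sum_\nu H_\nu(\bX)H_\nu(\bZ)$ and $H_\nu$ runs over the orthonormal Hermite polynomials of degree two. The $L^2$ norm of $\mathcal K(\bX,\cdot)$ is at most $|\bX|_F^2+Td$. Thus $g(\bX)$ has an unbiased estimate that uses $L+2$ runs of the procedure in Step 2. Whenever the entries of $\bX$ are marginally standard normal, this estimate and $g$ itself have $L^2$ norm at most
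\begin{equation}\label{eq.gP}
2W+3Td\le T^3 .
\end{equation}

If $\bX\sim Q_{S,\tau'}$, then $\sqrt u\,\bX+\sqrt{1-u}\,\bZ\sim Q_{S,u\tau'}$. Moreover, the expectation of $\psi_2$ under $Q_{S,\tau'}$ is $\tau'\sum_{s<t,\ s,t\in S}\E_Q[\psi\,\bx_s^\top\bx_t]$. The expression inside the absolute value in \eqref{eq.resp} is therefore the expectation of $g$ under $Q_{S,\tau/a}$, averaged over the random set $S$.

This set has mean size $B/2$, so $\Prob(|S|>\kappa)$ is negligible. By \eqref{eq.resp}, \eqref{eq.gP} and permutation invariance, there is $j_0\le\kappa$ such that $|\E[g]|\ge1/(2T)$ under every $Q_{S,\tau/a}$ with $|S|=j_0$. Let $\mathcal A=\{|g|\ge1/(4T)\}$. Cauchy--Schwarz and \eqref{eq.gP} give
\begin{equation}\label{eq.A}
Q_{S,\tau/a}(\mathcal A)\ge T^{-9}\qquad\text{whenever }|S|=j_0 .
\end{equation}

\textbf{4. Amplification.} A \emph{trial} on an input $\bX$ runs as follows. Draw $u$ uniformly from $[0,1]$. Keep each row independently with probability $u$, and replace the other rows by fresh standard normal vectors. Call the result $\mathbf Y$, and set $\mathbf Y'=\frac12\mathbf Y+\frac{\sqrt3}2\bZ$ with a fresh $\bZ\sim Q$. Estimate $g(\mathbf Y')$ by averaging $T^{40}$ unbiased estimates.

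Run $T^{30}$ independent trials, and reject $Q$ if some estimate exceeds $1/(8T)$ in absolute value. By \eqref{eq.gP} and Chebyshev's inequality, under either hypothesis all estimates are within $1/(16T)$ of their targets with probability tending to one.

If $\bX\sim Q$, then $\mathbf Y'\sim Q$. By \eqref{eq.gQ}, the probability that $|g(\mathbf Y')|\ge1/(16T)$ in some trial is $O(T^{30+2-34})$. So the type I error tends to zero.

Now let $\bX\sim Q_{S,\tau_*}$ with $|S|=\kappa$. The retained part $S'$ of $S$ is independent of $\bX$, and its size is uniform on $\{0,\dots,\kappa\}$. Given $S'$, we have $\mathbf Y\sim Q_{S',\tau_*}$ and $\mathbf Y'\sim Q_{S',\tau/a}$. In an eigenbasis of $\mathbf I+\tau_*\mathbf J_{S'}$, their entries form independent pairs. An eigenvalue $\lambda$ gives the correlation $\sqrt{\lambda/(\lambda+3)}$. This is at most $2/3$, because $\lambda\le1+\kappa\tau_*\le2$.

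Let $\mathcal A'$ be the set of matrices $\mathbf Y$ for which $\Prob(\mathbf Y'\in\mathcal A\mid\mathbf Y)<T^{-28}$. When $|S'|=j_0$, \eqref{eq.rev} and \eqref{eq.A} give
\[
T^{-28}\,Q_{S',\tau_*}(\mathcal A')\ge T^{-27}\,Q_{S',\tau_*}(\mathcal A')^3,\qquad\text{so}\quad Q_{S',\tau_*}(\mathcal A')\le T^{-1/2}.
\]
By Markov's inequality, outside a set of inputs of probability $2T^{-1/2}$, we have $\Prob(\mathbf Y\in\mathcal A'\mid\bX,\,|S'|=j_0)\le1/2$. For every such input, one trial lands in $\mathcal A$ with probability at least $T^{-28}/(2\kappa+2)\ge T^{-29}$. Some trial then does so with probability at least $1-e^{-T}$. So the type II error tends to zero. The procedure does not need to know $j_0$.
\end{proof}

It remains to show that one batch is hard to detect. We first record the Cholesky factor $\mathbf C$ of $\mathbf I+\tau\mathbf J_S$. Conditionally on the first $i-1$ variables of $S$, the others have covariance $(1-\tau)\mathbf I+\tau^{(i)}\mathbf 1\mathbf 1^\top$. If $j$ is the $i$th element of $S$ and $t>j$ lies in $S$, then
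\begin{equation}\label{eq.chol}
\tau^{(i)}=\frac{\tau(1-\tau)}{1-\tau+(i-1)\tau},\qquad C_{jj}^2=1-\tau+\tau^{(i)},\qquad C_{tj}=\frac{\tau^{(i)}}{C_{jj}}.
\end{equation}
Outside $S\times S$, the factor agrees with the identity.

\begin{lemma}\label{lem.it}
Suppose that $\kappa\tau\le1/2$, $d\kappa\tau^2\le1$ and $\kappa^2\le T$. Then no test of $Q$ against $Q_{S,\tau}$ has both error probabilities tending to zero uniformly over $|S|=\kappa$.
\end{lemma}

\begin{proof}
Let $\mathcal L_S=dQ_{S,\tau}/dQ$. For sets $S,S'$ of size $\kappa$, put $I=S\cap S'$. Integrating out the rows outside $I$ gives
\[
\E_Q[\mathcal L_S\mathcal L_{S'}]=\E_Q[\mathcal L_I^2]=\det(\mathbf I-\tau^2\mathbf J_I^2)^{-d/2}\le e^{d\tau^2|I|^2}\le e^{|I|}.
\]
For independent uniform $S$ and $S'$, the size $|I|$ is hypergeometric, and $\E[e^{|I|}]\le(1+2\kappa/T)^\kappa\le e^2$. The averaged likelihood ratio is thus bounded in $L^2(Q)$. By Cauchy--Schwarz, a test whose size tends to zero has average power tending to zero.
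\end{proof}

\begin{lemma}\label{lem.pc}
Suppose that $\kappa^2\le n\le T$, $n\kappa^2\le d$, and $\lambda:=\tau\sqrt d=O(T^{-c})$ for some $c>0$. There is a randomized map from graphs on $n$ vertices to $T\times d$ matrices, computable in time polynomial in $T$ and $d$, with the following properties. It sends $G(n,1/2)$ to $Q$. For each $S\subset[n]$ of size $\kappa$, it sends the graph with a clique planted on $S$ to $Q_{S,\tau}$. Both statements hold up to total variation $o(1)$, uniformly in $S$.
\end{lemma}

\begin{proof}
Let $p_\lambda$ be the $N(\lambda,1)$ density. We build a lower triangular $n\times n$ matrix $\mathbf V$. For $t>j$, draw $V_{tj}$ from $p_\lambda$ if the edge $\{t,j\}$ is present. Otherwise draw it from the density proportional to $(2p_0-p_\lambda)_+$, using at most $T$ rounds of rejection sampling from $p_0$. The negative part of $2p_0-p_\lambda$ has negligible mass. Up to negligible total variation, the entries are therefore independent, with law $N(\lambda,1)$ inside the clique and $N(0,1)$ elsewhere.

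Independently, draw $V_{jj}\ge0$ with $V_{jj}^2\sim\chi^2_{d-j+1}$, and a uniform $n\times d$ matrix $\mathbf O$ with orthonormal rows. Output $\mathbf{VO}$ followed by $T-n$ standard normal rows.

Let $\mathbf V^0$ be the version of $\mathbf V$ with exactly standard normal entries below the diagonal. By the Bartlett decomposition, $\mathbf V^0\mathbf O$ has independent standard normal entries. This proves the first statement. The first $n$ rows under $Q_{S,\tau}$ have the law of $\mathbf{CV}^0\mathbf O$, with $\mathbf C$ the $n\times n$ factor in \eqref{eq.chol}. It remains to compare $\mathbf{CV}^0$ with the planted version of $\mathbf V$ that has exactly normal entries below the diagonal.

Both matrices have independent columns. Column $j$ of $\mathbf{CV}^0$ has diagonal entry $C_{jj}V^0_{jj}$. Given that entry, the part below it is normal with mean $(C_{tj}V^0_{jj})_{t>j}$. Its covariance $\boldsymbol\Sigma_j$ is the conditional covariance of the later variables given the first $j$. Since $\kappa\tau\to0$, \eqref{eq.chol} gives $|\boldsymbol\Sigma_j-\mathbf I|_F\le\kappa\tau$ for all $j$, and
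\[
C_{jj}^2=1+O(\kappa\tau^2),\qquad C_{tj}=\tau+O(\kappa\tau^2)\qquad(j,t\in S,\ t>j).
\]
Also $\E(V^0_{jj}-\sqrt d)^2\le\E((V_{jj}^0)^2-d)^2/d\le2+n^2/d\le3n$.

By the chain rule, the Kullback--Leibler divergence of $\mathbf{CV}^0$ from the planted version has three parts. The diagonal entries contribute $O(d\kappa^3\tau^4)$. The conditional means contribute $O(n\kappa^2\tau^2+d\kappa^4\tau^4)$. The conditional covariances contribute $O(n\kappa^2\tau^2)$. As $\kappa^4\le n\kappa^2\le d$, the total is $O(\lambda^2)$. Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.lower}]
(i) This is the classical argument; see \cite{Baraud02}. Let the noise be independent standard normal, let $\bmu_2=\dots=\bmu_K=0$, and draw $\bmu_1$ uniformly from $\{\pm\sqrt{\rho/d}\}^d$. For $\rho=\rho_1T^{-\varepsilon}$, the likelihood ratio against $\bmu_1=0$ has second moment $\cosh(T\rho/d)^d\le\exp(T^2\rho^2/(2d))\to1$.

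(ii) Suppose that an order-free test attains $\rho_2T^{-\varepsilon}$. In the notation of Theorem \ref{thm.transfer}, $dB^{-\alpha}/T\asymp d^{1-\alpha b}/T$, which equals $\rho_2$ at $b=1/(1+2\alpha)$. By \eqref{eq.beta}, we can choose a rational $b$ slightly above this value with $2b\beta<1$ and $\rho_2T^{-\varepsilon}=o(dB^{-\alpha}/T)$. For small $\delta$,
\[
d\kappa\tau_*^2\asymp T^{2\delta}d^{1-b(1+2\alpha)}\to0,\qquad\kappa\tau_*\to0,\qquad\kappa^2=o(T).
\]
The test given by Theorem \ref{thm.transfer} then contradicts Lemma \ref{lem.it}.

(iii) Suppose that an order-free polynomial-time test attains $\rho_3T^{-\varepsilon}$. Now $d^{1-\alpha b}/T=\rho_3$ at $b=1/(2+2\alpha)$, and this value is less than $1/4$. Choose a rational $b$ slightly above it with $b<1/4$ and $\rho_3T^{-\varepsilon}=o(dB^{-\alpha}/T)$. Then $2b\beta<1$ by \eqref{eq.beta}. For small $\delta$,
\[
\tau_*\sqrt d\asymp T^\delta d^{1/2-b(1+\alpha)}=O(T^{-c}).
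\]
Choose a rational $\xi>2$ with $b\beta\xi<1$ and $b(\xi+2)<1$. Given a graph on $n$ vertices, let $T$ be the smallest integer for which $\kappa^\xi\ge n$. Then $\kappa\asymp n^{1/\xi}$, and $T$ is polynomial in $n$. For large $n$ we have $\kappa^2\le n\le T$ and $n\kappa^2\le d$.

Apply the map of Lemma \ref{lem.pc} with $\tau=\tau_*$, followed by the test of Theorem \ref{thm.transfer}. This detects a planted clique of size $\kappa\asymp n^{1/\xi}$ in polynomial time, with both error probabilities tending to zero. Since $1/\xi<1/2$, it contradicts the planted clique conjecture.
\end{proof}

\end{document}
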